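# A Sharp Window Condition for Asymptotic Stationarity of Iteration-Dependent MM Algorithms on General Smooth Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Majorize-Minimize (MM) algorithms reduce a cost function by minimizing a succession of tangent majorants, often over only some blocks of variables. Jacobson and Fessler proved that the limit points are stationary under uniform curvature or continuity conditions. For block alternation, they also required bounded gaps between updates and steps that tend to zero.

We replace these hypotheses by one window condition, expressed through the order of the updates and through iteration-dependent bounds on curvature, domain size and step length. Firstly, we show that the condition makes every feasible limit point stationary, for any continuously differentiable cost on a product of convex sets. This contains both of their stationarity theorems, and it admits unbounded gaps, unbounded curvatures, shrinking domains and steps that do not diminish. Secondly, we prove a converse whenever the prescribed bounds satisfy an explicit consistency requirement. If the condition fails, then some $C^\infty$ cost on a box has an MM sequence that obeys the bounds and has a non-stationary limit point. Both results hold for each block and each subsequence separately. As a consequence, we determine exactly which orders and step sizes in $(0,1]$ make block gradient projection asymptotically stationary for all costs with 1-Lipschitz gradient.

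## 1 Introduction

We consider MM algorithms for the problem

$$\min\ \Phi(\theta)\quad\text{s.t.}\quad \theta\in\Theta=\Theta_1\times\dots\times\Theta_M, \tag{1.1}$$

where each $\Theta_m\subset\mathbb R^{p_m}$ is convex and $\Phi$ is continuously differentiable on an open superset of $\Theta$. The cost need not be convex.

Jacobson and Fessler [7] analyzed (1.1) for majorants that vary with the iteration. Their Theorem 4.1 treats simultaneous updates. It assumes domains of a minimum size, together with either a uniform upper curvature bound or finitely many continuous majorant generators. Their Theorem 4.3 treats block alternation. It adds that each block is updated within every stretch of a fixed length, their (C4), and that $\|\theta^{i+1}-\theta^i\|\to0$, their (C5). Powell's example [9] shows that block alternation needs some extra hypothesis.

Other work relaxes these requirements separately. Razaviyayn, Hong and Luo [10] use uniqueness of the minimizers in all blocks but one. For exact block minimization, two blocks can be exempted [5, 11]. Lyu [8] uses trust regions whose radii are square summable but not summable. Frankel, Garrigos and Peypouquet [4] permit growing curvatures, essentially with bounded condition numbers. They assume the Kurdyka–Łojasiewicz inequality and obtain convergence of the whole sequence. The block methods of [6, 13] retain bounded gaps. Unbounded gaps have been treated for certain convex problems [12] and for random orders [14].

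Our first contribution, Theorem 4.1, is a single condition under which these relaxations can be combined, with no further assumption on $\Phi$. Time is measured by how far the algorithm can move at little cost. In every window of this time, each block must receive a definite amount of effective updating. The proof is short. It develops the comparison of distance travelled with cost reduction that Bertsekas and Tsitsiklis [2] use for gradient methods. Related requirements that components be updated comparably often occur in asynchronous stochastic approximation [3].

Our second contribution, Theorem 5.2, is the converse. For *every* consistent specification of the order and the bounds that violates the condition, we construct a counterexample. The cost is $C^\infty$, and the majorants are strongly convex separable quadratics. Infinitely flat costs with oscillating descent paths are a classical device [1]. The task here is to synchronize the oscillation with an arbitrary prescribed schedule. We know of no earlier necessary and sufficient condition of this kind.

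Section 2 describes the algorithms, and Section 3 gives the assumptions and two lemmas. Sections 4 and 5 prove sufficiency and necessity, with their consequences. Section 6 is a summary.

## 2 Mathematical Description of the Algorithms

For $S\subset\{1,\dots,M\}$, let $\theta_S$ and $\Theta_S$ denote the corresponding sub-vector and sub-product, and let $\tilde S$ be the complement of $S$.

Iteration $i$ uses a non-empty index set $S=S^i$ and a convex domain $D^i\subset\Theta_S$ containing $\theta^i_S$. It also uses a *tangent majorant* $\phi^i$, which is continuously differentiable near $D^i$ and satisfies

$$\phi^i(\xi)-\phi^i(\theta^i_S)\ \ge\ \Phi(\xi,\theta^i_{\tilde S})-\Phi(\theta^i)\qquad\forall\,\xi\in D^i. \tag{2.1}$$

An *MM sequence* starts in $\Theta$ and obeys

$$\theta^{i+1}_S\in\operatorname*{argmin}_{\xi\in D^i}\phi^i(\xi),\qquad \theta^{i+1}_{\tilde S}=\theta^i_{\tilde S}. \tag{2.2}$$

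Write $\Delta_i=\Phi(\theta^i)-\Phi(\theta^{i+1})$. By (2.1) and (2.2),

$$\Delta_i\ \ge\ \phi^i(\theta^i_S)-\phi^i(\xi)\qquad\forall\,\xi\in D^i. \tag{2.3}$$

In particular, $\Delta_i\ge0$. If the sequence has a limit point in $\Theta$, then $\sum_i\Delta_i<\infty$.

## 3 Preliminaries and Assumptions

### 3.1 General Background

The norm $\|\cdot\|$ is Euclidean. A point $\theta^*\in\Theta$ is *$m$-stationary* if

$$\langle\nabla_m\Phi(\theta^*),\xi-\theta^*_m\rangle\ge0\qquad\forall\,\xi\in\Theta_m.$$

It is stationary for (1.1) exactly when it is $m$-stationary for every $m$. A sequence is *asymptotically stationary* if all of its limit points in $\Theta$ are stationary.

A *continuous generator* for an index set $S$ assigns to each $\theta\in\Theta$ a tangent majorant $\phi(\cdot;\theta)$ on a domain $D(\theta)$, with three properties.

- The function $\phi(\cdot;\cdot)$ is jointly continuous.
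- For each compact $Z\subset\Theta$ there is $r_Z>0$ such that, for $\theta\in Z$, the domain $D(\theta)$ contains all points of $\Theta_S$ within $r_Z$ of $\theta_S$.
- For each $\xi\in\Theta_S$, the map $\theta\mapsto\langle\nabla\phi(\theta_S;\theta),\xi-\theta_S\rangle$ is continuous. The gradient is taken in the first argument.

These properties are supplied by (C3) and (R2) of [7].

### 3.2 Assumptions on the Algorithms

A *design* is a sequence $(S^i,\gamma_i,\mu_i,\rho_i)_{i\ge0}$ with $\gamma_i\in[0,1]$, $\mu_i\in[0,\infty)$ and $\rho_i\in[0,\infty]$. We call $\gamma_i$ the *gain* of iteration $i$. An MM sequence *conforms* to the design if the following hold for every $i$, with $S=S^i$.

**(D1) Gain.** If $\gamma_i>0$, then at least one of (a) and (b) holds.

(a) Every $\xi\in\Theta_S$ with $\|\xi-\theta^i_S\|\le\gamma_i$ lies in $D^i$ and satisfies
$$\phi^i(\xi)-\phi^i(\theta^i_S)\le\langle\nabla_S\Phi(\theta^i),\xi-\theta^i_S\rangle+\frac{\|\xi-\theta^i_S\|^2}{2\gamma_i}.$$

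(b) The majorant is produced at $\theta^i$ by a member of a fixed finite family of continuous generators. Moreover, $\langle\nabla\phi^i(\theta^i_S)-\nabla_S\Phi(\theta^i),\xi-\theta^i_S\rangle=0$ for all $\xi\in\Theta_S$.

**(D2) Damping.** If $\mu_i>0$, then $\phi^i$ is $\mu_i$-strongly convex on $D^i$.

**(D3) Step bound.** $\|\theta^{i+1}-\theta^i\|_\infty\le\rho_i$.

The values $\gamma_i=0$, $\mu_i=0$ and $\rho_i=\infty$ impose nothing. A majorant that matches $\Phi$ to first order, and has curvature at most $L_i$ on a feasible ball of radius $r_i$, satisfies (D1a) with $\gamma_i=\min\{1,r_i,1/L_i\}$.

For $\varepsilon>0$, define the *mobility* of iteration $j$ by

$$\nu_j(\varepsilon)=\min\{\rho_j,\ \varepsilon/\mu_j\},\qquad \varepsilon/0=\infty.$$

For $\eta>0$, the *window* of $i$ and the gain of block $m$ in that window are

$$W(i;\eta,\varepsilon)=\Big\{n\ge0:\sum_{\min(n,i)\le j<\max(n,i)}\nu_j(\varepsilon)\le\eta\Big\},\qquad \Gamma_m(i;\eta,\varepsilon)=\sum_{n\in W(i;\eta,\varepsilon),\ m\in S^n}\gamma_n .$$

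A window is an interval of integers containing $i$. Given a block $m$ and an infinite set $I$ of iteration indices, our central condition is the following.

**(W) Window condition for $(m,I)$.**

- **(W1)** The total gain of block $m$ is infinite: $\sum_{n:\,m\in S^n}\gamma_n=\infty$.
- **(W2)** For every $\eta>0$ there is $\varepsilon>0$ such that $\displaystyle\liminf_{i\to\infty,\ i\in I}\Gamma_m(i;\eta,\varepsilon)>0$.

Condition (W) involves only the design.

### 3.3 Lemmas

Both lemmas concern a conforming MM sequence.

**Lemma 3.1 (Descent near a non-stationary point).** *If $\theta^*\in\Theta$ is not $m$-stationary, there are $\alpha,\delta>0$ such that $\Delta_i\ge\alpha\gamma_i$ whenever $m\in S^i$ and $\|\theta^i-\theta^*\|_\infty\le\delta$.*

*Proof.* Choose $\xi^*\in\Theta_m$ with $\langle\nabla_m\Phi(\theta^*),\xi^*-\theta^*_m\rangle=-2\sigma<0$. By moving $\xi^*$ toward $\theta^*_m$, we may assume $\sigma\le1$ and $\|\xi^*-\theta^*_m\|\le1/2$. Let $d(\theta)$ equal $\xi^*-\theta_m$ in block $m$ and zero in the other blocks. For $\theta$ near $\theta^*$, we have $\|d(\theta)\|\le1$ and $\langle\nabla\Phi(\theta),d(\theta)\rangle\le-\sigma$.

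For an iteration satisfying (D1a), insert $\xi=\theta^i_S+\sigma\gamma_i\,d(\theta^i)$ in (2.3). This gives $\Delta_i\ge\sigma^2\gamma_i/2$.

Suppose the assertion fails for the iterations satisfying (D1b). Then there are indices $i_k$ with $\theta^{i_k}\to\theta^*$ and $\Delta_{i_k}\to0$, all using one generator $\phi$ whose index set $S$ contains $m$. The set $Z=\{\theta^{i_k}\}\cup\{\theta^*\}$ is compact. For $0<s\le\min\{1,r_Z\}$, (2.3) gives

$$\phi\big(\theta^{i_k}_S+s\,d(\theta^{i_k});\theta^{i_k}\big)-\phi\big(\theta^{i_k}_S;\theta^{i_k}\big)\ge-\Delta_{i_k}.$$

Let $k\to\infty$, divide by $s$, and let $s\downarrow0$. We obtain $\langle\nabla\phi(\theta^*_S;\theta^*),d(\theta^*)\rangle\ge0$. Now apply the third property of a continuous generator and the matching condition in (D1b), with $\xi=\theta^*_S+d(\theta^*)$. They show that this inner product equals $-2\sigma$, a contradiction. ∎

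**Lemma 3.2 (The cost of moving).** *For every $i$ and $\varepsilon>0$,*
$$\|\theta^{i+1}-\theta^i\|_\infty\le\nu_i(\varepsilon)+\Delta_i/\varepsilon.$$

*Proof.* If $\nu_i(\varepsilon)=\rho_i$, use (D3). Otherwise $\mu_i>0$. Put $r=\|\theta^{i+1}-\theta^i\|$. Strong convexity and (2.3) give $\Delta_i\ge\mu_ir^2/2$. Hence $r\le\varepsilon/\mu_i+\mu_ir^2/(4\varepsilon)\le\varepsilon/\mu_i+\Delta_i/\varepsilon$. ∎

## 4 Asymptotic Stationarity under the Window Condition

**Theorem 4.1 (Sufficiency).** *Suppose an MM sequence conforms to a design satisfying (W) for $(m,I)$. Then every limit point of $\{\theta^i\}_{i\in I}$ in $\Theta$ is $m$-stationary. In particular, if (W) holds for $(m,\mathbb N)$ for every $m$, the sequence is asymptotically stationary.*

*Proof.* Suppose such a limit point $\theta^*$ is not $m$-stationary, and take $\alpha,\delta$ from Lemma 3.1. Put $\eta=\delta/3$. By (W2), there are $\varepsilon,c>0$ with $\Gamma_m(i;\eta,\varepsilon)\ge c$ for all large $i\in I$. Choose $N$ such that

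$$\sum_{n\ge N}\Delta_n<\min\{\varepsilon\delta/3,\ \alpha c\}.$$

There are arbitrarily large $i\in I$ with $i\ge N$ and $\|\theta^i-\theta^*\|_\infty\le\delta/3$. For such an $i$, and any $n\ge N$ in its window, Lemma 3.2 gives

$$\|\theta^n-\theta^*\|_\infty\le\delta/3+\eta+\delta/3=\delta.$$

Lemma 3.1 therefore yields

$$\sum_{n\ge N,\ n\in W(i;\eta,\varepsilon),\ m\in S^n}\gamma_n\ \le\ \frac1\alpha\sum_{n\ge N}\Delta_n\ <\ c. \tag{4.1}$$

If $\sum_{j\ge N}\nu_j(\varepsilon)=\infty$, the window of a large $i$ contains no index below $N$. The left side of (4.1) is then at least $c$. If the sum is finite, the window of a large $i$ contains every $n\ge i$. The left side is then infinite by (W1). Both cases contradict (4.1). ∎

**Corollary 4.2 (The theorems of Jacobson and Fessler).** *Theorems 4.1 and 4.3 of [7] are special cases of Theorem 4.1, in both their curvature and their continuity forms.*

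*Proof.* Their condition (R1) places all limit points in $\Theta$. Their (R2), (R3) and (C6) give (D1a) with a constant gain $\gamma>0$. Their (R2) and (C3) give (D1b), with $\gamma=1$, on any set of iterations that uses finitely many generators. Take $\mu_i=0$.

For simultaneous updates, take $\gamma_i=\gamma$ and $\rho_i=\infty$. The window of $i$ contains $i$, so $\Gamma_m\ge\gamma$.

For block alternation, give gain $\gamma$ to the iterations designated in (C4), and gain zero to all others. Each block has a designated iteration in every interval $[i,i+J]$, for a fixed $J$. Take $\rho_i=\|\theta^{i+1}-\theta^i\|_\infty$, which tends to zero by (C5). The window of a large $i$ then contains $[i,i+J]$, so again $\Gamma_m\ge\gamma$. In both cases (W1) is clear. ∎

**Corollary 4.3 (Shrinking domains and growing curvature).** *Let the blocks be updated one at a time in cyclic order. Suppose the iterations of sweep $k$ have gain $g_k>0$, where $\sum_kg_k=\infty$. Suppose also that, for a constant $C$, one of the following holds.*

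*(a) $g_k\to0$, and $\rho_i\le Cg_k$ throughout each sweep $k$.*

*(b) $\mu_i\ge1/(Cg_k)$ throughout each sweep $k$.*

*Then every conforming sequence is asymptotically stationary.*

*Proof.* Given $\eta$, fix $\varepsilon\le1$ such that every late sweep has total mobility at most $\eta/4$. In sweep $k$ we have $\nu_i(\varepsilon)\le Cg_k$. The window of a large $i$ either contains all later iterations, or contains complete sweeps of total mobility at least $\eta/2$. In either case $\Gamma_m\ge\eta/(2CM)$. ∎

Part (a) covers trust regions with radii $r_k\to0$ and $\sum r_k=\infty$, when the majorants match $\Phi$ to first order and have bounded curvature. The square summability and block convexity assumed in [8] are thus unnecessary for stationarity. Part (b) uses no Kurdyka–Łojasiewicz inequality.

**Remark 4.4 (Exact block minimization).** The cost itself, restricted to a block, is a continuous generator. After an exact update, we may insert a repeat of that update which does not move, so that $\gamma_i=1$ and $\rho_i=0$. With two alternating blocks, every window after the first update then contains an update of each block. Theorem 4.1 thus also recovers the two-block theorem of Grippo and Sciandrone [5].

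## 5 Necessity of the Window Condition

**Definition 5.1.** A design is *consistent* if $0<\gamma_i\le\rho_i$ and $\mu_i\gamma_i\le1$ for all $i$.

Thus the gains are positive, the lower curvature bound does not exceed the upper one, and the step bound is at least the radius of the ball in (D1a). The last requirement is natural when $\rho_i$ is imposed through the domain. It can fail when $\rho_i$ is read off from a particular run, as in Corollary 4.2.

**Theorem 5.2 (Necessity).** *Suppose a consistent design violates (W) for $(m,I)$. Then there are a compact box $\Theta$ with $M$ blocks, a $C^\infty$ cost with $\|\nabla^2\Phi\|\le1$ on $\Theta$, and a conforming MM sequence such that $\{\theta^i\}_{i\in I}$ has a limit point that is not $m$-stationary. All the majorants are strongly convex separable quadratics satisfying (D1a).*

Suppose first that (W1) fails, so that block $m$ has total gain $A<\infty$. Take $\Theta=[0,A+1]^M$, $\Phi=-\theta_m$ and $\theta^0=0$, and use quadratic majorants of curvature $1/\gamma_i$. The sequence conforms and $\theta^i_m\to A$. Its limit is not $m$-stationary.

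For the rest of the proof, (W1) holds and (W2) fails. Fix $\eta>0$ such that

$$\liminf_{i\in I}\Gamma_m(i;\eta,\varepsilon)=0\qquad\text{for every }\varepsilon>0, \tag{5.1}$$

and put $\ell=\min\{\eta/(14M),\,1/56\}$.

The cost will have four active variables. In selected windows, two variables $x,y$ pass from one corner of a rectangle to the opposite corner. On the way, they make the cost non-stationary in a variable $z$ of block $m$. A slowly decreasing variable $t$ starts each passage at the right moment.

### 5.1 Selecting the passages

Fix $\varepsilon\in(0,1]$. The mobility of a block on a set of iterations is the sum of $\nu_j(\varepsilon)$ over those iterations that update it. Consistency gives $\nu_j(\varepsilon)\ge\varepsilon\gamma_j$. By (W1), block $m$ therefore has infinite mobility on every tail.

Consider a large $i\in I$ with $\Gamma_m(i;\eta,\varepsilon)\le\varepsilon$. Let $n<i$ be the largest index such that some block $a$ has mobility at least $2\ell$ on $[n,i)$. Let $n'>i$ be the smallest index such that some block $b$ has mobility at least $14\ell$ on $[i,n')$. Then:

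- **(P1)** Block $a$ has mobility at least $2\ell$ on $[n,i)$, and every block has mobility below $2\ell$ on $(n,i)$.
- **(P2)** Block $b$ has mobility at least $14\ell$ on $[i,n')$.
- **(P3)** $\sum_{n<j<n',\ m\in S^j}\gamma_j\le\varepsilon$.

For (P3), the extremal choices of $n$ and $n'$, together with $14M\ell\le\eta$, place all of $(n,n')$ in the window of $i$. We call $(n,i,n')$ an *$\varepsilon$-passage*. Note that $n\to\infty$ as $i\to\infty$.

There are finitely many pairs $(a,b)$. By (5.1), we can fix one pair and a set $E\subset(0,1]$ accumulating at zero such that, for every $\varepsilon\in E$, this pair has arbitrarily late $\varepsilon$-passages. Only passages with this pair are used below. The blocks $a,b,m$ need not be distinct.

### 5.2 The cost and the majorants

Place $x\in[-\ell,\ell]$ in block $a$, $y\in[-7\ell,7\ell]$ in block $b$, and $z\in[0,1]$ in block $m$. Place $t\in[0,\ell]$ in block $a$ if that block has infinite total gain, and in block $m$ otherwise. Any block left empty receives one variable in $[0,1]$ on which the cost does not depend.

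Let $\tau_j=2^{-j}\ell$ and $s_k=(-1)^k$. For $k\ge0$, define the *plateau* $P_k=[\tau_{2k+1},\tau_{2k}]$ and the *ramp* $R_k=[\tau_{2k+2},\tau_{2k+1}]$. On $P_k$, set

$$f=300s_k\varepsilon_k,\qquad g=2\varepsilon_k,\qquad h=v\,2^{-k^2},$$

where $v>0$ and $\varepsilon_k\in E$ are chosen below. On each ramp, join the neighboring values by a rescaled copy of one monotone $C^\infty$ transition that is flat at both ends.

Let $\psi_k$ be a rescaled copy of one $C^\infty$ bump with values in $[0,1]$. It is supported in the interior of $P_k$ and equals 1 at the midpoint. For parameters $\lambda_k\in[0,1]$, define $H$ by

$$H(0)=0,\qquad H'=h\cdot\Big(1-\sum_k\lambda_k\psi_k\Big).$$

Finally, let $B(x,y)=\beta\chi(xy/\ell^2)$. Here $\chi:\mathbb R\to[0,1]$ is $C^\infty$, equals 1 on $(-\infty,-1]$, and vanishes on $[0,\infty)$. The cost is

$$\Phi=H(t)-f(t)\,x-g(t)\,\frac{xy}{\ell}+\big(g(t)-B(x,y)\big)\,z. \tag{5.2}$$

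On $P_k\cup R_k$, the $r$th derivatives of $f$ and $g$ are $O(\varepsilon_k4^{rk})$. Those of $H'$ are $O(v2^{-k^2}4^{rk})$. The constants depend on $r$ and $\ell$, but not on $k$ or the parameters $\lambda_k$. Also, $H'\ge v2^{-(k+1)^2}$ on $R_k$.

We can therefore choose $\beta\in(0,1]$ and $v$ small, and then a decreasing sequence $\varepsilon_k\in E$ with $\varepsilon_k\le\min\{2^{-k^2},\ell/120\}$, so that the following hold for all $\{\lambda_k\}$.

- **(F1)** The gradients and Hessians of $\Phi$ and $B$ have norm at most 1 on $\Theta$.
- **(F2)** $\partial_t\Phi\ge314\varepsilon_k$ whenever $t\in R_k$.
- **(F3)** If block $a$ has finite total gain $A$, then $314\varepsilon_kA\le\ell/4$.

The functions $f$, $g$, $H$ and all their derivatives tend to zero as $t\downarrow0$. Setting them to zero for $t\le0$ shows that $\Phi$ extends to a $C^\infty$ function near $\Theta$. On a plateau, $\partial_t\Phi=H'(t)\ge0$, and the other partial derivatives do not depend on $t$ or on $\{\lambda_k\}$. With (F2), it follows that $\partial_t\Phi\ge0$ throughout $\Theta$.

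At iteration $j$, write $S=S^j$ and $u=\xi-\theta^j_S$, and use

$$\phi^j(\xi)=\langle\nabla_S\Phi(\theta^j),u\rangle+\tfrac12\sum_q\kappa_qu_q^2,\qquad D^j=\{\xi\in\Theta_S:\|u\|_\infty\le\rho_j\}, \tag{5.3}$$

where $q$ runs over the updated scalar variables. In an *ordinary* iteration, every $\kappa_q$ equals $1/\gamma_j$. In the iterations $n\le j<n'$ of a selected $\varepsilon_k$-passage, two curvatures are changed to

$$\kappa_x=\max\{\mu_j,\ 120\varepsilon_k/\ell\},\qquad \kappa_y=\max\{\mu_j,\ \varepsilon_k/(14\ell)\}. \tag{5.4}$$

All curvatures are positive and lie in $[\mu_j,1/\gamma_j]$. Together with $\gamma_j\le\rho_j$, this gives (D1a), (D2) and (D3).

Call $F_q=-\partial_q\Phi$ the *force* on $q$. Minimizing (5.3) moves each updated variable in the direction of its force by $\min\{\rho_j,|F_q|/\kappa_q\}$, stopping at the end of its interval. In particular, $t$ never increases. By (F1), an ordinary iteration satisfies (2.1) and is a gradient projection step of size $\gamma_j$. For the other iterations, (2.1) is verified next.

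### 5.3 Behavior during a passage

**Proposition 5.3.** *Let $(n,i,n')$ be an $\varepsilon_k$-passage run with (5.4). Suppose that $t$ stays in $P_k$ during the passage and that*

$$s_kx^n<0,\qquad s_ky^n=-7\ell,\qquad z^n=0. \tag{5.5}$$

*Then:*

*(a) $B(x^i,y^i)=\beta$ and $z^i\le\varepsilon_k$.*

*(b) $(x^{n'},y^{n'})=s_k(\ell,7\ell)$.*

*(c) Inequality (2.1) holds for $n\le j<n'$.*

*Proof.* By the symmetry $(x,y)\mapsto(-x,-y)$, we may take $s_k=1$. Write $\varepsilon=\varepsilon_k$ and $\nu_j=\nu_j(\varepsilon)$.

At iteration $n$ we have $B=0$, so $z$ remains zero. Each later update of block $m$ increases $z$ by at most $\gamma_j$. By (P3), $z\le\varepsilon$ throughout. Hence $\|z\nabla B\|\le\varepsilon$, and (5.2) gives

$$F_x\ge(300-14-1)\varepsilon>240\varepsilon,\qquad |F_y|\le3\varepsilon,\qquad F_y\ge\varepsilon\ \text{ when }x=\ell.$$

Each update of block $a$ thus advances $x$ by at least $\min\{\nu_j,2\ell\}$, or brings it to $\ell$. By (P1), $x=\ell$ from index $i$ onward.

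At iteration $n$, the force on $y$ is negative, so $y$ remains at $-7\ell$. Each update of block $b$ in $(n,i)$ moves $y$ by at most $3\nu_j$. By (P1), $y^i\le-\ell$, which proves (a). From index $i$ onward, each update of block $b$ advances $y$ by at least $\min\{\nu_j,14\ell\}$, or brings it to $7\ell$. Now (P2) gives (b).

For (c), let $u$ be a feasible displacement from $\theta^j$ that vanishes outside $S^j$. We bound the remainder in the first order expansion of $\Phi$, treating $\Phi+zB$ and $-zB$ separately.

Since $f'(t^j)=g'(t^j)=0$, the $t$-derivative of $\Phi+zB$ at $t^j$ does not depend on $(x,y,z)$. Expand first in $t$, using (F1), and then in the other variables. The remainder of $\Phi+zB$ is at most

$$\frac{u_t^2}2-\frac{2\varepsilon}{\ell}u_xu_y\ \le\ \frac{u_t^2}2+\frac{56\varepsilon}{\ell}u_x^2+\frac{\varepsilon}{56\ell}u_y^2. \tag{5.6}$$

At $j=n$, the term $-zB$ and its gradient vanish. Its remainder is non-positive because $zB\ge0$ on $\Theta$. For $j>n$, put $w=(u_x,u_y)$. By (F1), the remainder of $-zB$ is at most $\frac12z^j\|w\|^2+|u_z|\,\|w\|$. If $m\notin S^j$, then $u_z=0$. If $m\in S^j$, then $\gamma_j\le\varepsilon$ by (P3). In every case this remainder is at most

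$$\varepsilon\|w\|^2+\frac{u_z^2}{2\gamma_j}. \tag{5.7}$$

Since $\ell\le1/56$, the sum of (5.6) and (5.7) is at most

$$\frac{u_t^2+u_z^2}{2\gamma_j}+\frac{60\varepsilon}{\ell}u_x^2+\frac{\varepsilon}{28\ell}u_y^2\ \le\ \tfrac12\sum_q\kappa_qu_q^2 .$$

This is (2.1). ∎

### 5.4 Timing the passages

*Proof of Theorem 5.2, completed.* Start at $(t,x,y,z)=(\ell,\ell,7\ell,0)$, and put $n_0=n_0'=0$. We inductively choose the parameters $\lambda_k$ and disjoint $\varepsilon_k$-passages $(n_k,i_k,n_k')$ for $k\ge1$. All other iterations are ordinary.

Suppose $\lambda_0,\dots,\lambda_{k-1}$ and the first $k$ passages have been chosen so that $t^{n_k}=\tau_{2k}$ and, if $k\ge1$, (5.5) holds at $n_k$. Since $t$ never increases, the iterates up to $n_k$ do not depend on $\lambda_k,\lambda_{k+1},\dots$. Provisionally set $\lambda_{k+1}=\lambda_{k+2}=\dots=0$, and use ordinary iterations from $n_k'$ onward. Each iterate is then a continuous function of $\lambda_k$.

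First take $\lambda_k=1$. The derivative $H'$ vanishes at the midpoint of $P_k$ and is 1-Lipschitz on $P_k$. Since $\gamma_j\le1$, the variable $t$ never passes that midpoint. At index $n_k'$, the pair $(x,y)$ is at the corner $s_k(\ell,7\ell)$, by Proposition 5.3 or, for $k=0$, by the initial choice. It stays there, because both forces point outward.

At that corner $B=0$, so each update of block $m$ lowers $z$ by $2\varepsilon_k\gamma_j$ until it reaches zero. By (W1), there is $N\ge n_k'$ with

$$(x^N,y^N,z^N)=(s_k\ell,\ 7s_k\ell,\ 0). \tag{5.8}$$

By continuity, there is $\bar\lambda<1$ such that $t^N\in P_k$ for every $\lambda_k\in[\bar\lambda,1]$. For these parameters, the motion of $(x,y,z)$ up to $N$ is unchanged. Thus Proposition 5.3 still applies, and (5.8) still holds.

Next take $\lambda_k=\bar\lambda$. Then $\partial_t\Phi$ has a positive lower bound for $t\in P_k\cup R_k$. The block containing $t$ has infinite total gain, so $t^n<\tau_{2k+2}$ for all large $n$. Choose an $\varepsilon_{k+1}$-passage whose first index $n_{k+1}>N$ is such an $n$.

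The value $t^{n_{k+1}}$ is below $\tau_{2k+2}$ when $\lambda_k=\bar\lambda$, and above it when $\lambda_k=1$. By the intermediate value theorem, we can fix $\lambda_k\in(\bar\lambda,1)$ so that

$$t^{n_{k+1}}=\tau_{2k+2}.$$

It remains to verify (5.5) at $n_{k+1}$. After $N$, the state (5.8) persists while $t\in P_k$. While $t\in R_k$ and $s_kx>0$, the variables $y$ and $z$ remain fixed, because $g>0$ and $B=0$. During this time $|F_x|\le314\varepsilon_k$.

If $t$ belongs to block $a$, then (F2) shows that each step in $x$ is no longer than the simultaneous step in $t$. The total movement of $x$ is then at most the length of $R_k$, which is at most $\ell/4$. Otherwise, (F3) gives the same bound. So $s_kx\ge3\ell/4$ up to index $n_{k+1}$. Since $s_{k+1}=-s_k$, this gives (5.5) and completes the induction.

The parameters $\{\lambda_k\}$ now define a single cost (5.2). By Proposition 5.3(c), the resulting sequence is a conforming MM sequence. Along $i_k\in I$, we have $t^{i_k}\to0$, $z^{i_k}\to0$ and $B(x^{i_k},y^{i_k})=\beta$. By compactness, this subsequence has a limit point. There $z=0$ and $\partial_z\Phi=-\beta<0$, so the point is not $m$-stationary. ∎

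### 5.5 Consequences

**Corollary 5.4 (Block gradient projection).** *Fix non-empty sets $S^i$ and step sizes $\gamma_i\in(0,1]$, and put $T_i=\sum_{j<i}\gamma_j$. Consider the iteration*

$$\theta^{i+1}_{S^i}=\operatorname{Proj}_{\Theta_{S^i}}\big(\theta^i_{S^i}-\gamma_i\nabla_{S^i}\Phi(\theta^i)\big),$$

*with the other blocks unchanged. The following are equivalent.*

*(a) The iteration is asymptotically stationary for every product of $M$ closed convex sets, every cost with 1-Lipschitz gradient on that product, and every starting point.*

*(b) Every block has infinite total gain, and there is $T<\infty$ such that*

$$\liminf_{i\to\infty}\ \sum_{n:\ m\in S^n,\ |T_n-T_i|\le T}\gamma_n>0\qquad\text{for every }m.$$

*Proof.* The iteration conforms to the consistent design with $\mu_i=1/\gamma_i$ and $\rho_i=\infty$. Here $\nu_i(\varepsilon)=\varepsilon\gamma_i$, so (b) is (W) for every $(m,\mathbb N)$. Theorem 4.1 gives (b)⇒(a). For this design, both curvatures in (5.4) equal $1/\gamma_j$. The counterexample of Theorem 5.2 therefore consists entirely of the stated steps, which gives the converse. ∎

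For a constant step size, (b) says precisely that the gaps between updates are bounded. With varying step sizes, the gaps can grow arbitrarily fast. For example, let $M=2$, and let sweep $k$ consist of $N_k$ steps of size $1/N_k$ in block 1 and one step of size 1 in block 2. Then (b) holds with $T=4$ for any positive integers $N_k$.

**Corollary 5.5 (Undamped blocks).** *Let the blocks be updated singly in cyclic order, with constant gain $\gamma>0$ and $\rho_i=\infty$. Let $\mu_i=\mu\in(0,1/\gamma]$ for some blocks, and $\mu_i=0$ for the remaining, undamped, blocks. Then all conforming sequences, for all problems (1.1), are asymptotically stationary if and only if at most one block is undamped.*

*Proof.* If at most one block is undamped, take $\varepsilon=\eta\mu/M$. Every late window then contains $M$ consecutive indices, so (W) holds. If two blocks are undamped, note that an undamped iteration is the last index of any window containing it. The window of an update of one such block therefore contains no update of the other, and (W2) fails. Now apply Theorems 4.1 and 5.2. ∎

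The positive half parallels the exemption of one block in [10]. The negative half shows that the exemption of two blocks in [5, 11] does not extend from exact minimization to constrained MM.

**Remark 5.6 (The role of the constraints).** Theorem 5.2 would be false if the counterexample had to be unconstrained, with majorants whose gradients are uniformly Lipschitz on the whole block space. To see this, let two unconstrained blocks alternate without damping, and let each $\nabla\phi^i$ be $L$-Lipschitz. Suppose $\theta^i\to\theta^*$ along indices of one parity.

Condition (D1a) holds with a constant gain, so Lemma 3.1 gives stationarity in the block about to be updated. For a displacement $w$ in the block just updated, (2.1) and (2.2) give $\Phi(\theta^i+w)-\Phi(\theta^{i-1})\le L\|w\|^2/2$. In the limit, $\Phi(\theta^*+w)-\Phi(\theta^*)\le L\|w\|^2/2$ for all such $w$. That block of the gradient therefore vanishes as well.

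## 6 Summary

Theorem 4.1 replaces the uniformity, bounded-gap and diminishing-step hypotheses of [7] by the window condition (W), for the same costs and feasible sets. Theorem 5.2 shows that, for consistent designs, nothing weaker suffices. For such designs, the two results determine exactly which subsequences are guaranteed to have stationary limit points, and in which blocks.

The converse concerns guarantees over all smooth costs and convex product sets. Weaker conditions may suffice for smaller classes, such as convex or analytic costs. We have not determined which designs guarantee only that *some* limit point is stationary, and we make no claim about convergence in norm to non-isolated stationary points.
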